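# Random pruning turns weight decay into ridge shrinkage: Bayes-optimal two-layer ReLU networks for a random quadratic teacher under heavy label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy label noise, deleting weights at random before training has been observed to give a lower test loss than tuning width or weight decay. The existing linear theory cannot explain this, because there pruning only rescales the penalty. We analyze global minimizers of the squared loss with weight decay for bias-free two-layer ReLU networks, with both layers trained. Inputs are Gaussian in dimension $d$. The teacher is finitely many random ReLU neurons plus a random quadratic form, so it has no sparse coordinates. The sample size $n$ is at least a large power of the dimension, width and inverse weight decay, and the noise variance is proportional to $n/d^2$.

For widths between a large multiple of $d$ and a small exponential in $d$, we determine the test loss in the limit of large $d$ and then small density, at all but one value of the rescaled weight decay. Below this critical value the loss diverges. Above it, the network recovers the teacher's neurons and performs ridge regression on the quadratic form. At an explicit weight decay it attains the Bayes loss. In the same sample-size regime, a dense network of any width and weight decay obtains a fraction of the Bayes gain on the quadratic form that tends to zero as the noise grows. Kernel methods are also suboptimal whenever the teacher has a ReLU neuron.

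## 1 Introduction

Width, density and weight decay all limit how closely a network can follow its training labels. Xue, Whitecross and Mirzasoleiman [18] found that they are not interchangeable when many labels are wrong. On corrupted CIFAR-10, a network pruned at random before training had a lower test loss than the dense networks of every width they tried. Tuning the density also beat tuning the $\ell_2$ penalty.

Their theory concerns a linear network with one trained layer, where keeping a fraction $\alpha$ of the weights amounts to replacing the ridge parameter $\lambda$ by $\lambda/\alpha$. They point out that this does not account for their experiments. It is not obvious what else a mask could contribute, since it is drawn without looking at the data.

In this work, we identify what it contributes in a fully trained two-layer ReLU network. As in [18], the sample size greatly exceeds the model size and the noise variance grows with it. Their Gaussian linear teacher is replaced by a Gaussian quadratic form plus a few ReLU neurons. For Gaussian inputs and global minimizers of the training objective, we prove the following.

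- In high dimension, at small density and over a broad range of widths, the trained network approaches an explicit function, provided the weight decay exceeds a critical value. This function is the teacher's neurons plus a ridge estimate of its quadratic form (Theorem 1).
- At every noise level, an explicit weight decay makes this limit Bayes optimal.
- When the noise is large, no width or weight decay lets a dense network obtain more than a small fraction of the possible gain on the quadratic form (Theorem 2).
- Predictors that are linear in the labels, including random feature and kernel methods, miss part of the teacher's neurons (Proposition 3).

Overall, weight decay in a trained ReLU network acts as an $\ell_1$ penalty on neurons, and in our setting the random mask supplies the $\ell_2$ shrinkage that this penalty lacks.

## 2 Related Work

**Pruning before training.** Golubeva et al. [8] observed that wide networks with fixed random masks can outperform dense networks with the same number of weights. Yang et al. [19] proved generalization bounds for gradient descent that improve under mild random pruning. Their signal occupies one coordinate, and they note that their analysis needs this sparsity. The benefit of sparse initialization for sparse parities [4] also relies on coordinate structure. Pruned networks have been studied through their tangent kernels in [15, 20]. Our teacher has a rotation-invariant law, and we obtain the exact limiting loss together with a lower bound for tuned dense networks.

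**Weight decay with trained features.** The equivalence between weight decay and an $\ell_1$ penalty on neurons is classical [14]. For quadratic activations it yields a nuclear norm, whose high-dimensional behavior and interaction with width are analyzed in [5, 7]. Montanari and Urbani [13] study overfitting in two-layer networks by spin glass methods. Proposition 3 is a variant of known limitations of kernels [6].

**Randomization as regularization.** Feature subsampling helps random forests at low signal-to-noise ratio [12], and tuned averages of subsampled least squares fits match tuned ridge regression [11]. Our mechanism has the same spirit. Here, however, no averaging is built into the method: all neurons minimize one joint objective, and each depends nonlinearly on the labels.

**Spin glasses.** We use the ground state formula of Chen and Sen [3] and the multiple peaks theorem of Auffinger and Chen [2]. Large orthogonal families of near-maximizers also appear in [10], and the role of edge eigenvectors in [16]. Our lower bound adapts Guerra's bound [9], in the cascade form of [1].

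## 3 Density Can Do What Width and Weight Decay Cannot

**Data.** Let $x\sim\mathcal N(0,I_d)$. Norms and inner products of functions are taken in $L^2$ of this law, and $\mathcal H_\ell$ is the Hermite subspace of degree $\ell$. The space $\mathcal H_2$ of centered quadratic forms has dimension $D=d(d+1)/2$. Put $\varphi_w(x)=\sqrt{2\pi}\max(w\cdot x,0)$, where the constant only rescales the weight decay. The teacher is
$$f^*=g+\Theta,\qquad g=\sum_{k=1}^K t_k\varphi_{v_k}.$$
Here $K\ge0$ and the $t_k$ are fixed, the $v_k$ are independent uniform unit vectors, and $\Theta\sim\mathcal N(0,I/D)$ is an independent element of $\mathcal H_2$. We observe $n$ independent examples with
$$y_i=f^*(x_i)+\sigma\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,1),\qquad \sigma^2=\kappa\,n/D .$$
The constant $\kappa>0$ is the noise level. The test loss is $\mathrm{Loss}(f)=\|f-f^*\|^2$. Constants below may depend on the $t_k$.

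**Network.** Draw masks $M_1,\dots,M_m\in\{0,1\}^d$ with independent Bernoulli($\alpha$) entries. The dense network has $\alpha=1$. With $f=\sum_{j\le m}a_j\varphi_{M_j\odot u_j}$, let $\hat f$ be any global minimizer, selected using only the data and masks, of
$$\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2+\frac\lambda2\sum_{j=1}^m\left(a_j^2+\|u_j\|^2\right).$$

### 3.1 Small Density Yields Ridge Shrinkage

Let $\hat\Theta\in\mathcal H_2$ be the least squares fit to the labels $y_i-g(x_i)$. In our regime, ridge regression on these labels returns a multiple of $\hat\Theta$, up to a vanishing error. The network is not given $g$.

For $c\ge0$ define
$$e(c)=\inf_u\ \frac12\int_0^1\left[\Big(c-1+\frac1{\sqrt{1-q^2}}\Big)u(q)+\frac1{u(q)}\right]dq,$$
where $u$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$. The function $e$ is continuous, strictly increasing and unbounded. For $c\ge1/3$,
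$$e(c)=\int_0^1\Big(c-1+\frac1{\sqrt{1-q^2}}\Big)^{1/2}dq.\tag{1}$$
For $\lambda_0>e(0)$, let $\omega\in[0,1)$ solve
$$e\Big((1-\omega)^2\,\frac{1+\kappa}{\kappa}\Big)=\lambda_0,$$
and put $\omega=0$ if $\lambda_0>e((1+\kappa)/\kappa)$.

**Theorem 1.** *Fix $\kappa>0$, $\lambda_0>0$ and $\eta\in(0,1)$. There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0]$ there is $C$ with the following property. Suppose*
$$d\ge C,\qquad Cd\le m\le \exp(d/C),\qquad n\ge m^C,\qquad \lambda=\lambda_0\,\sigma\sqrt{\alpha d/n}.$$
*Then, with probability at least $1-\eta$:*

*(a) If $\lambda_0>e(0)$, then*
$$\|\hat f-g-\omega\hat\Theta\|\le\eta\qquad\text{and}\qquad\left|\mathrm{Loss}(\hat f)-(1-\omega)^2-\kappa\omega^2\right|\le\eta .$$
*In particular, $\lambda_0=e(\kappa/(1+\kappa))$ gives $\mathrm{Loss}(\hat f)\le\kappa/(1+\kappa)+\eta$.*

*(b) If $\lambda_0<e(0)$, then $\mathrm{Loss}(\hat f)\ge1/\eta$.*

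The two terms in (a) are the squared bias and the noise variance of ridge regression. The teacher's neurons contribute to neither. Proposition 3 below shows that $\kappa/(1+\kappa)$ is the Bayes loss.

### 3.2 Dense Networks and Kernels Fall Short

The predictor $g$, which ignores $\Theta$, has loss tending to $1$. The most that can be gained by learning $\Theta$ is therefore $1/(1+\kappa)$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $\kappa_0$ such that for every $\kappa\ge\kappa_0$ there is $C$ with the following property. Let $d\ge C$, $m\ge1$, $\lambda>0$ and $n\ge(d+m+1/\lambda)^C$. With probability at least $1-\eta$, the dense network satisfies*
$$\mathrm{Loss}(\hat f)\ge1-\frac{\eta}{1+\kappa}.$$
*The same holds at any density $\alpha$ if $m\le\eta d/20$ or $m\ge2d\alpha^{-d}$.*

The last sentence shows that, under large noise, the linear lower limit and the exponential upper limit on the width in Theorem 1 are both needed.

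**Proposition 3.** *For every $n$, every predictor has expected loss at least $\kappa/(1+\kappa)$. Suppose that $f=\sum_i y_i\psi_i$, where the functions $\psi_i$ depend only on the inputs and on independent randomness. Then, as $d\to\infty$ with $\kappa$ fixed,*
$$\mathbb E\,\mathrm{Loss}(f)\ge\frac\kappa{1+\kappa}+\frac{\pi-3}{2}\sum_kt_k^2-o(1).$$

**Pruning vs. regularization.** In Theorem 1 the density enters only through $\lambda/\sqrt\alpha$. Among sparse networks, pruning further is thus equivalent to increasing the weight decay, as in [18] but with a different exponent. By Theorem 2, under large noise this equivalence does not extend to the dense network.

## 4 A Closer Look into the Mechanism

Under an $\ell_1$ penalty, the useful neurons are those most correlated with the residual. With heavy noise, this correlation is a spherical spin glass in the neuron's direction, and $e(c)$ is its ground state energy.

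In a dense network all neurons face the same landscape. Its near-maximizers lean toward the extreme eigenvectors of $\hat\Theta$ (Lemma 9). Strong shrinkage then discards the bulk of the spectrum, whereas the Bayes rule shrinks all eigenvalues by the same factor.

In a pruned network each neuron faces the landscape restricted to its own coordinates. Expand its response in polynomials of the data. Between two random masks, the linear term has correlation of order $\alpha^2$. Rotation invariance forces every other term to have correlation $O(\alpha^3)$ (Lemma 6). The sum over neurons is therefore nearly linear in the data (Lemma 7). The teacher's own neurons have bounded representation cost, so the vanishing weight decay leaves them intact.

## 5 Discussion and Future Work

A random mask can make a trained network statistically optimal without any sparsity in the problem. Our results concern global minimizers and say nothing about whether gradient descent finds them. They require $n$ to be a large power of the model size, so they do not cover interpolation. The constants $\alpha_0$, $\kappa_0$ and $C$ are not explicit. The separation from dense networks is proved for large $\kappa$, where the available gain is small in absolute terms. Extending Theorem 1 to $n$ proportional to $d^2$, and to masks between hidden layers, are natural next steps.

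## References

[1] M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B*, 2003.

[2] A. Auffinger, W.-K. Chen. On the energy landscape of spherical spin glasses. *Adv. Math.*, 2018. arXiv:1702.08906.

[3] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017. arXiv:1512.08492.

[4] B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.

[5] V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. 2025.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[7] J. Girardin, E. Troiani, Y. Xu, V. Erba, F. Krzakala, L. Zdeborová. How width and data shape generalization scaling laws in quadratic neural networks. arXiv:2606.28242.

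[8] A. Golubeva, B. Neyshabur, G. Gur-Ari. Are wider nets better given the same number of parameters? arXiv:2010.14495.

[9] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.

[10] B. Huang, M. Sellke. A constructive proof of the spherical Parisi formula. 2023.

[11] D. LeJeune, H. Javadi, R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

[12] L. Mentch, S. Zhou. Randomization as regularization: a degrees of freedom explanation for random forest success. *JMLR*, 2020.

[13] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. 2025.

[14] B. Neyshabur, R. Tomioka, N. Srebro. In search of the real inductive bias. arXiv:1412.6614.

[15] H. Pham, T.-A. Ta, L. Tran-Thanh. Pruning at initialisation through the lens of graphon limit. arXiv:2602.06675.

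[16] E. Subag. Following the ground-states of full-RSB spherical spin glasses. arXiv:1812.04588.

[17] R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.*, 2000.

[18] Y. Xue, K. Whitecross, B. Mirzasoleiman. Superior generalization of smaller models in the presence of significant label noise. arXiv:2208.08003. Revised as: Investigating the impact of model width and density on generalization in presence of label noise, *UAI*, 2024.

[19] H. Yang, Y. Liang, X. Guo, L. Wu, Z. Wang. Pruning before training may improve generalization, provably. arXiv:2301.00335.

[20] H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned neural networks. *AISTATS*, 2023.

## A Theoretical Results

**Notations.** Put $\tau=\sigma/\sqrt n=\sqrt{\kappa/D}$, $\Lambda=\tau\sqrt d$ and $s=1/(1+\kappa)$. For unit vectors with $q=w\cdot w'$,
$$\langle\varphi_w,\varphi_{w'}\rangle=1+\frac\pi2q+\frac{q^2}2+\zeta(q),\qquad \zeta(q)=\sqrt{1-q^2}+q\arcsin q-1-\frac{q^2}2. \tag{2}$$
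The term of degree $\ell$ in $q$ comes from $\mathcal H_\ell$. The series $\zeta$ is even, has nonnegative coefficients and starts at degree four. Also $\zeta''=(1-q^2)^{-1/2}-1$, $\zeta(1)=(\pi-3)/2$ and $\|\varphi_w\|^2=\pi$.

We identify $\mathcal H_\ell$ isometrically with symmetric $\ell$-tensors. In particular, a symmetric matrix $A$ stands for $(x^\top Ax-\operatorname{tr}A)/\sqrt2$, and the $\mathcal H_2$ component of $\varphi_w$ is $ww^\top/\sqrt2$.

Let $S_j$ be the support of $M_j$. By homogeneity and the AM–GM inequality, we may write networks as $f=\sum_jc_j\varphi_{w_j}$, with unit vectors $w_j$ supported on $S_j$, and replace the penalty by $\lambda B(f)$, where $B(f)=\sum_j|c_j|$.

If either theorem failed for every $C$, there would be a sequence of counterexamples with
$$d\to\infty,\qquad d+m+1/\lambda=n^{o(1)}.$$
For Theorem 1 it would also have $\alpha$ fixed, $m/d\to\infty$ and $\log m=o(d)$. We work along such sequences. Random $o(\cdot)$ and $O(\cdot)$ terms are meant in probability, and "whp" means with probability tending to one.

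### A.1 Reduction to a Gaussian Field

**Lemma 4.** *One can define, jointly with the data:*

- *a standard Gaussian $G\in\mathcal H_2$ and a centered Gaussian field $H_0$ with covariance $\zeta(w\cdot w')$, independent of each other, of $g$ and of the masks;*
- *a function $g'$ with $\|g'-g\|=o(1)$, and a linear functional $V$.*

*With $W=\sqrt{(1+\kappa)/D}\,G$ and $J(f)=\frac12\|f-g'\|^2-V(f)+\lambda B(f)$, they satisfy the following.*

*(a) $V(\varphi_w)=\langle W,\varphi_w\rangle+\tau H_0(w)+o(\Lambda)$, uniformly over unit $w$.*

*(b) $J(\hat f)\le J(f)+o(1)$, uniformly over networks with $B(f)\le n^{1/8}$. Moreover,*
$$V(\hat f)-\lambda B(\hat f)=\langle\hat f-g',\hat f\rangle+o(1),\qquad J(\hat f)=\tfrac12\big(\|g'\|^2-\|\hat f\|^2\big)+o(1).\tag{3}$$

*(c) $\|\hat\Theta-W\|=o(1)$ and $\|\omega W-\Theta\|^2=(1-\omega)^2+\kappa\omega^2+o(1)$ for fixed $\omega$. Every predictor $f$ computed from the data and masks satisfies*
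$$\mathrm{Loss}(f)=(1+o(1))\left(\|f-g-sW\|^2+1-s\right).$$

*Proof.* Write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product and $Z_n(f)=n^{-1/2}\sum_i\epsilon_if(x_i)$. Up to a constant, the training objective is
$$\tfrac12\|f-f^*\|_n^2-\tau Z_n(f)+\lambda B(f).\tag{4}$$

Choose $L\to\infty$ with $(3d)^L=n^{o(1)}$, and let $(h_a)$ be the orthonormal Hermite basis up to degree $L$. Uniformly over $f,f'$ that are unit neurons $\varphi_w$ or unit-norm polynomials of degree at most $L$,
$$|\langle f,f'\rangle_n-\langle f,f'\rangle|\le n^{-1/2+o(1)}\quad\text{whp}.\tag{5}$$
For pairs $h_a,h_{a'}$ this follows from Chebyshev's inequality and the hypercontractive bound $\mathbb Eh_a^4\le9^L$. The products $\varphi_wh_a$ and $\varphi_w\varphi_{w'}$ are Lipschitz in at most $2d$ parameters, with envelopes of $L^2$ norm $n^{o(1)}$, so symmetrization and Dudley's bound apply. Summing over the $n^{o(1)}$ basis elements gives (5).

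Let $\Phi_{ia}=h_a(x_i)/\sqrt n$. The vector $(\Phi^\top\Phi)^{-1/2}\Phi^\top\epsilon$ is standard Gaussian and independent of the inputs, teacher and masks. Use it as the coordinates up to degree $L$ of an isonormal process $Z$ on $L^2$, and draw the other coordinates independently. By (5), $Z_n$ and $Z$ differ by $n^{-1/2+o(1)}$ on unit-norm polynomials of degree at most $L$.

The part of $\varphi_w$ above degree $L$ has norm $o(1)$ and is $O(1)$-Lipschitz in $w$. By (5) this holds in the empirical norm as well. Dudley's bound shows that both processes are uniformly $o(\sqrt d)$ on these parts. Hence
$$\sup_w|Z_n(\varphi_w)-Z(\varphi_w)|=o(\sqrt d).$$

Let $Z_{\le1}$ and $Z_2$ be the polynomials representing $Z$ on $\mathcal H_0\oplus\mathcal H_1$ and on $\mathcal H_2$. Set
$$g'=g+\tau Z_{\le1},\qquad W=\Theta+\tau Z_2,\qquad V(f)=\langle\Theta-\tau Z_{\le1},f\rangle+\tau Z_n(f).$$
Let $H_0(w)$ be $Z$ applied to the part of $\varphi_w$ above degree two. This proves (a).

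Fixing the activation patterns shows that the vector $(f(x_i))_i$ lies in one of at most $(n+1)^{dm}$ subspaces of dimension at most $dm$. Thus whp $Z_n(f)\le O(\sqrt{dm\log n})\|f\|_n$ for all networks. Comparing $\hat f$ with zero in (4) gives
$$\lambda B(\hat f)\le\tfrac12\Big(\|f^*\|_n+O\big(\tau\sqrt{dm\log n}\big)\Big)^2,$$
so $B(\hat f)\le n^{1/8}$ whp. On this range, (5) shows that (4) equals $J$ plus a constant plus $o(1)$. Differentiating (4) along $t\hat f$ at $t=1$ and applying (5) gives the first identity in (3). The second follows from the first.

Finally, let $\Sigma$ be the empirical Gram operator on $\mathcal H_2$. By (5), $\|\Sigma-I\|_{\rm op}\le n^{-1/2+o(1)}$, so $\|\hat\Theta-W\|=o(1)$. The formula for $\|\omega W-\Theta\|^2$ is the law of large numbers. Given the data, masks and $g$, the law of $\Theta$ is Gaussian with mean $(\kappa+\Sigma)^{-1}\Sigma\hat\Theta=sW+o(1)$ and covariance
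$$\tau^2(\kappa+\Sigma)^{-1}=(1+o(1))(1-s)I/D.$$
Expanding $\|f-g-\Theta\|^2$ around this mean proves (c). ∎

### A.2 Many Orthogonal Near-Maximizers

Let $H_c(w)=\sqrt c\,\langle G,\varphi_w\rangle+H_0(w)$, which has covariance $\nu(q)=cq^2/2+\zeta(q)$. The matrix $Q=\sqrt{2/d}\,G$ is a GOE matrix. Its spectrum converges to the semicircle law on $[-2,2]$, and $\|Q\|_{\rm op}\to2$. Thus
$$\langle G,\varphi_w\rangle=\tfrac{\sqrt d}2\,w^\top Qw,\qquad \max_w|\langle G,\varphi_w\rangle|=(1+o(1))\sqrt d.$$

We use two published results. Let $H$ be a centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $p(w\cdot w')$, where $p\neq0$ is an even polynomial with nonnegative coefficients and $p(0)=0$.

- **[3, Theorem 1].** $N^{-1/2}\max H$ converges in $L^1$ to $\mathcal E(p)=\min_u\frac12\int_0^1(p''u+1/u)$, with $u$ ranging as in the definition of $e$.
- **[2, Proposition 2].** For $\varepsilon,\rho>0$ there is $a>0$ such that whp there are $\exp(aN)$ unit vectors with $H>(\mathcal E(p)-\varepsilon)\sqrt N$ whose pairwise inner products are at most $\rho$ in absolute value.

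Both extend to $H_c$ restricted to $N$ coordinates, with $e(c)$ in place of $\mathcal E(p)$. To see this, truncate $\nu$ to a polynomial $p$. By Sudakov–Fernique comparison with a linear field, the omitted field has expected maximum at most $\sqrt{N(\nu'(1)-p'(1))}$. The minimizer $u$ for $p$ satisfies $u(q)\ge(1-q)u(0)$, so $u(0)p(1)\le2e(c)$. Therefore
$$0\le e(c)-\mathcal E(p)\le e(c)\,\frac{\nu'(1)-p'(1)}{p(1)}.$$
Both errors vanish as the degree of $p$ grows. By Gaussian concentration, $\max|H_c|$ exceeds $(e(c)+\varepsilon)\sqrt N$ with probability exponentially small in $N$. In particular, $V(\varphi_w)=O(\Lambda)=o(1)$ uniformly.

As an infimum of increasing affine functions, $e$ is concave, nondecreasing and continuous on $[0,\infty)$. AM–GM gives $e(c)\ge\int\sqrt{\nu''}\ge\sqrt c$. So $e$ is unbounded, and hence strictly increasing. The first inequality is an equality if $(\nu'')^{-1/2}$ is concave. That condition reads
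$$2(1-c)(1+2q^2)\sqrt{1-q^2}\le2+q^2.$$
It holds for $c\ge1/3$, since $(1+2q^2)\sqrt{1-q^2}\le\sqrt2$. This proves (1).

**Lemma 5.** *For $c\ge0$ and $\varepsilon>0$ there is $\delta>0$ such that whp there are orthonormal $w_1,\dots,w_k\in\mathbb R^N$, with $k=2\lfloor\delta N/2\rfloor$, satisfying $(-1)^iH_c(w_i)>(e(c)-\varepsilon)\sqrt N$.*

*Proof.* Choose $\rho$ so small that, by Dudley's bound and concentration, whp $H_c$ varies by less than $\varepsilon\sqrt N/2$ over distances at most $8\rho$. Take $\exp(aN)$ unit vectors with $H_c>(e(c)-\varepsilon/2)\sqrt N$ and pairwise inner products at most $\rho^2$ in absolute value. Choose $\delta$ with $\delta\log(3/\rho)<a$.

Let $U$ be any subspace of dimension at most $\delta N$. Cover its unit ball by $(3/\rho)^{\delta N}$ balls of radius $\rho$. For large $N$, one ball contains the projections of at least $\rho^{-2}$ of our vectors. Their mean has squared norm at most $2\rho^2$, so each of their projections has norm at most $4\rho$. Each of these vectors is therefore within $8\rho$ of a unit vector $w\perp U$, and $H_c(w)>(e(c)-\varepsilon)\sqrt N$.

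The same holds for $-H_c$. Choose the $w_i$ successively. ∎

### A.3 Averaging over Masks

**Lemma 6.** *Let $F\in(\mathbb R^b)^{\otimes k}$ be invariant under $O(b)$, with $k\ge6$. For every orthogonal projection $\Pi$ of rank $t$,*
$$\|\Pi^{\otimes k}F\|^2\le C_0(t/b)^3\|F\|^2,$$
*where $C_0$ is an absolute constant.*

*Proof.* We may assume $1\le t\le b/4$. By invariance we may take $\Pi$ to project onto the range of a standard Gaussian $b\times t$ matrix $\Gamma$. Since $\Pi^{\otimes k}\preceq\Pi^{\otimes6}\otimes I$, it suffices to bound $\|\mathbb E\Pi^{\otimes6}\|_{\rm op}$.

The least singular value of $\Gamma$ is independent of $\Pi$ and has mean at least $\sqrt b-\sqrt t\ge\sqrt b/2$. Hence
$$\mathbb E\Pi^{\otimes6}\preceq4^6\,\mathbb E(\Gamma\Gamma^\top/b)^{\otimes6}.$$
Expand the right side by Wick's formula. Each of the finitely many pairings splits the six factors into cycles. A cycle through $r$ factors contributes $tb^{-r}$ times an operator that pairs its $r$ input and $r$ output indices. This operator has norm $b^j$, where $j\le\lfloor r/2\rfloor$ counts the input–input pairs. The cycle thus has norm at most $tb^{-\lceil r/2\rceil}\le(t/b)^{r/2}$. Multiplying over cycles gives $(t/b)^3$. ∎

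The next two lemmas are in the regime of Theorem 1. Put $m'=\lfloor m/2\rfloor$.

**Lemma 7.** *Fix $c\ge0$ and $\varepsilon\in(0,1/2)$. If $c>0$, assume $4\varepsilon\le e(c)-e(0)$. Let $b=\lfloor(1-\varepsilon)\alpha d\rfloor$. There is $A=A(c,\varepsilon)$, independent of $\alpha$, such that the following holds for large $d$.*

*There are random signs $\chi_j$ and unit vectors $w_j$, whp supported on $S_j$ for all $j\le m'$, and a deterministic $\beta$, such that $\bar f=\frac1{m'}\sum_{j\le m'}\chi_j\varphi_{w_j}$ satisfies*
$$\mathbb E\Big(e(c)-\frac{\chi_jH_c(w_j)}{\sqrt b}\Big)_+\le2\varepsilon,\qquad \mathbb E\|\bar f-\beta G\|^2\le\frac{A\alpha^2}d+\frac\pi{m'} .$$
*If $c=0$, then $\beta=0$ and $\bar f$ is independent of $G$. If $c>0$, then*
$$\beta\ge\frac{e(c)-e(0)}{2\sqrt c}\,\alpha^{1/2}d^{-3/2}.$$

*Proof.* **Construction.** For a set $S$ of $b$ coordinates, let $H$ be the restriction of $H_c$ to the sphere of $\mathbb R^S$. From a fixed countable dense list of orthonormal frames, select the first that satisfies Lemma 5 for $H$. If there is none, use a fixed frame of the same size. Let $\mu^0(H)$ be the uniform law on the pairs $((-1)^i,w_i)$.

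Now symmetrize. Draw a uniform $O\in O(S)$ and a uniform sign $\iota$. Draw $(\chi,w)$ from $\mu^0(\iota H\circ O^{-1})$, and output $(\iota\chi,O^{-1}w)$. Call the resulting law, given $H$, $\mu_S$. Put
$$F_S=\mathbb E_{\mu_S}[\chi\varphi_w].$$

As a function of $H$, $F_S$ is odd and $O(S)$-equivariant. The signs are balanced, so $F_S$ has no constant component and its quadratic component is traceless. It has no linear component, since $H$ is even and $-I\in O(S)$. Orthonormality, (2) and convexity give
$$\|F_S\|^2\le\frac2{\delta b}.\tag{6}$$

Let $S_j'$ be a uniform $b$-subset of $S_j$, or of $[d]$ if $|S_j|<b$. These sets are independent and uniform. Since $\log m=o(d)$, whp $S_j'\subseteq S_j$ for all $j$. Draw $(\chi_j,w_j)$ independently from $\mu_{S_j'}$.

The first claim follows from Lemma 5, because $\max|H|/\sqrt b$ has bounded second moment. Given the fields, $\bar f$ has mean $\mathbb E_SF_S$ and variance at most $\pi/m'$. It remains to compute this mean.

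**Chaos expansion.** The pair $(G,H_0)$ is generated by an isonormal process on $\bigoplus_{\ell\ge2\text{ even}}\mathcal H_\ell$. Expand $F_S$ in Wiener chaos. The kernel of order $r$ splits into orthogonal blocks in $(\mathbb R^S)^{\otimes(\ell_0+\ell_1+\dots+\ell_r)}$. Here $\ell_0$ is the Hermite degree of the output, and every $\ell_i$ is even and at least two.

Equivariance makes each block $O(S)$-invariant, and oddness removes $r=0$. So every block has tensor order at least six, except the one with $r=1$ and $\ell_0=\ell_1=2$. Write $F_S=F_S^{\rm lin}+F_S^{\rm rest}$, where $F_S^{\rm lin}$ is this exceptional block.

**The higher blocks.** The inner product of corresponding blocks for $S$ and $S'$ is unchanged if both are projected onto the coordinates $S\cap S'$. Lemma 6, Cauchy–Schwarz and (6) give
$$\mathbb E\langle F_S^{\rm rest},F_{S'}^{\rm rest}\rangle\le C_0\Big(\frac{|S\cap S'|}b\Big)^3\frac2{\delta b}.$$
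For independent $S,S'$, the ratio $|S\cap S'|/b$ tends to $(1-\varepsilon)\alpha$. Hence $\mathbb E\|\mathbb E_SF_S^{\rm rest}\|^2\le A\alpha^2/(2d)$, with $A$ depending only on $\delta$.

**The linear block.** This is an equivariant linear map from the principal submatrix $G_S$ to traceless symmetric matrices. By Schur's lemma,
$$F_S^{\rm lin}=\gamma\Big(G_S-\frac{\operatorname{tr}G_S}bI_S\Big).$$
The number $\gamma$ does not depend on $S$, and $\gamma^2=O(b^{-3})$ by (6). Put $\beta=\gamma\,\frac{b(b-1)}{d(d-1)}$. Then $\mathbb E_SF_S^{\rm lin}-\beta G$ is diagonal, with expected squared norm $O(\gamma^2d)=o(1/d)$. This proves the second claim.

If $c=0$, the construction does not use $G$, so $\gamma=0$. If $c>0$, then
$$\gamma\Big(\frac{b(b+1)}2-1\Big)=\mathbb E\langle G,F_S\rangle=\frac{\mathbb E[\chi H_c(w)]-\mathbb E[\chi H_0(w)]}{\sqrt c}\ge\frac{e(c)-2\varepsilon-e(0)-o(1)}{\sqrt c}\sqrt b .$$
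The bound on $\beta$ follows. ∎

**Lemma 8.** *For every $\varepsilon>0$, whp a bounded number of the neurons $j>m'$ form a network $g_1$ with $\|g_1-g\|\le\varepsilon$ and $B(g_1)=O(1)$.*

*Proof.* It suffices to treat $g=\varphi_v$. For a mask $S$ and $|\rho|\le\sqrt\alpha/2$, take
$$w=\frac{\rho\,v_S}{\|v_S\|^2}+\sqrt{1-\frac{\rho^2}{\|v_S\|^2}}\;u,$$
where $u$ is a uniform unit vector in $\mathbb R^S$ orthogonal to $v$. Then $w\cdot v=\rho$. Since $\|v_S\|^2\to\alpha$ and $\|v_{S\cap S'}\|^2\to\alpha^2$, two such vectors on independent masks satisfy $w\cdot w'\to\rho\rho'$.

Fix finitely many pairs $(\rho_a,p_a)$. For each, use $N$ such neurons with output weight $p_a/N$. Write (2) as $\sum_\ell k_\ell q^\ell$. The squared distance of this network from $\varphi_v$ converges to
$$\sum_\ell k_\ell\Big(\sum_ap_a\rho_a^\ell-1\Big)^2+O(1/N).$$
The sequences $(\rho^\ell)_\ell$ span a dense subspace of $\ell^2$ with weights $k_\ell$, because a power series that vanishes on an interval is zero. The limit can therefore be made arbitrarily small. ∎

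### A.4 Proof of Theorem 1

Recall that $\lambda=\lambda_0\tau\sqrt{\alpha d}$.

**(a)** Fix a small $\varepsilon>0$. If $\lambda_0>e((1+\kappa)/\kappa)$, put $\omega'=0$. Otherwise choose $\omega'\in(\omega,\omega+\varepsilon)$ so close to $\omega$ that $\lambda_0-\varepsilon\le e(c)<\lambda_0$. In both cases $c$ denotes $(1-\omega')^2(1+\kappa)/\kappa$, and $e(c)<\lambda_0$.

Put $f_0=g'+\omega'W$ and $R(f)=V(f)-\omega'\langle W,f\rangle$. Up to a constant,
$$J(f)=\tfrac12\|f-f_0\|^2+\lambda B(f)-R(f).$$
By Lemma 4(a), $R(\varphi_w)=\tau H_c(w)+o(\Lambda)$. Since $\log m=o(d)$, whp all masks have size $(1+o(1))\alpha d$. A union bound then shows that whp $|R(\varphi_w)|\le\lambda$ for every unit $w$ supported on any mask. So $\lambda B(\hat f)\ge R(\hat f)$, and for every network with $B(f)\le n^{1/8}$,
$$\tfrac12\|\hat f-f_0\|^2\le\tfrac12\|f-f_0\|^2+\lambda B(f)-R(f)+o(1).\tag{7}$$

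Take $f=g_1+f_1$, with $g_1$ from Lemma 8. Both $\lambda B(g_1)$ and $R(g_1)$ are $o(1)$. If $\omega'=0$, take $f_1=0$. Otherwise take $f_1=B_1\bar f$ from Lemma 7, where
$$B_1=\frac{\omega'}\beta\sqrt{\frac{1+\kappa}D}\le C_1\sqrt{d/\alpha}.$$
For small $\varepsilon$, the constant $C_1$, and $C_2$ below, depend only on $\kappa$ and $\lambda_0$. Since $B_1\beta G=\omega'W$ and $B_1\tau\sqrt{\alpha d}\le C_1\sqrt{2\kappa}$, Lemma 7 gives
$$\mathbb E\|f_1-\omega'W\|^2\le C_2A\alpha+o(1),\qquad \mathbb E\Big(\lambda B_1-\frac{B_1\tau}{m'}\sum_j\chi_jH_c(w_j)\Big)_+\le C_2\varepsilon .$$
The expression inside the last expectation is $\lambda B(f_1)-R(f_1)+o(1)$.

Choose $\varepsilon$ small, which fixes $A$, and then choose $\alpha_0$ small. By Markov's inequality, the right side of (7) is as small as we wish with probability at least $1-\eta/2$. Since $|\omega'-\omega|\le\varepsilon$ and $\|W\|^2\to1+\kappa$, Lemma 4(c) gives both claims. The choice $\lambda_0=e(\kappa/(1+\kappa))$ corresponds to $\omega=s$.

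**(b)** Put $\Delta=e(0)-\lambda_0$ and apply Lemma 7 with $c=0$. For small $\varepsilon$, with probability at least $1-\eta/4$,
$$\frac1{m'}\sum_j\chi_jH_0(w_j)\ge(\lambda_0+\Delta/2)\sqrt{\alpha d}.$$
Fix a large $M$ and let $f_1=M\sqrt{d/\alpha}\,\bar f$. Then $\mathbb E\|f_1\|^2\le M^2A\alpha+o(1)$. For small $\alpha_0$, we have $\|f_1\|\le1$ with probability at least $1-\eta/4$. Independence gives $\langle W,f_1\rangle=o(1)$.

On these events, using $\tau d\ge\sqrt\kappa$,
$$J(g_1+f_1)\le2-M\sqrt\kappa\,\Delta/2+o(1).$$
By Lemma 4(b), $\|\hat f\|^2\ge M\sqrt\kappa\,\Delta-4-o(1)$. Since $\|f^*\|$ is bounded whp, a large enough $M$ proves the claim. ∎

### A.5 Clipping the Spectral Edge

The next lemma lowers the ground state energy by a perturbation whose normalized size is much smaller than the amount lowered.

**Lemma 9.** *For every $\theta>0$ there is $\rho>0$ such that whp some $P\in\mathcal H_2$ satisfies*
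$$\|P\|\le\theta\rho\sqrt D,\qquad \|P\|_{\rm op}=O(\sqrt d),\qquad \max_w|H_1(w)-\langle P,\varphi_w\rangle|\le(e(1)-\rho)\sqrt d .$$

*Proof.* **A Guerra bound.** Let $A$ be a deterministic symmetric matrix with largest eigenvalue below $2$. Let $\gamma\ge0$ be nondecreasing on $[0,1)$, and suppose that $z(t)=2+\int_0^t\gamma\zeta''$ is integrable. We claim that
$$\mathbb E\max_w\Big[\frac d2w^\top Aw+\sqrt d\,H_0(w)\Big]\le\frac12\int_0^1\Big[d\,z(t)+\zeta''(t)\operatorname{tr}(z(t)-A)^{-1}\Big]dt.\tag{8}$$
By dominated convergence we may assume that $\gamma=\gamma_i$ on $[t_{i-1},t_i)$, where $0=t_0<\dots<t_r=1$ and $0<\gamma_1<\dots<\gamma_r$.

Build a tree of depth $r$. Label the edges below each vertex of depth $i-1$ by an independent Poisson process of intensity $\exp(-\gamma_ix)\,dx$. Let $U_a$ be the sum of labels on the path to a leaf $a$.

Put $\vartheta(t)=t\zeta'(t)-\zeta(t)$. Define $h_a\in\mathbb R^d$ and $Y_a\in\mathbb R$ by summing independent centered Gaussian increments along this path. At depth $i$, their covariances are $(\zeta'(t_i)-\zeta'(t_{i-1}))I$ and $d(\vartheta(t_i)-\vartheta(t_{i-1}))$, respectively.

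The fields $\sqrt dH_0(w)+Y_a$ and $\sqrt d\,h_a\cdot w$ have equal variances. The first has larger covariances, because convexity gives $\zeta(q)+\vartheta(t)\ge q\zeta'(t)$. Apply the Sudakov–Fernique inequality with common means [17], conditionally on the labels, and then complete the square in $w$. The left side of (8) is at most
$$\frac{d\,z(1)}2+\mathbb E\max_a\Big[U_a+\frac12h_a^\top(z(1)-A)^{-1}h_a\Big]-\mathbb E\max_a[U_a+Y_a].$$

Adding independent copies of a variable $X$ to the points of a Poisson process of intensity $\exp(-\gamma x)\,dx$ has the same law as shifting them by $\gamma^{-1}\log\mathbb E\exp(\gamma X)$. Apply this from the leaves to the root. The required exponential moments exist because the $\gamma_i$ increase. For a standard normal $N$ and $a>\gamma v$,
$$\frac1\gamma\log\mathbb E\exp\frac{\gamma(h+\sqrt vN)^2}{2a}=\frac{h^2}{2(a-\gamma v)}+\frac1{2\gamma}\log\frac a{a-\gamma v}.$$
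Using this identity in an eigenbasis of $A$, the two expected maxima equal $\mathbb E\max_aU_a$ plus, respectively,
$$\frac12\int_0^1\zeta''\operatorname{tr}(z-A)^{-1}dt\qquad\text{and}\qquad\frac d2\int_0^1t\,z'(t)\,dt.$$
Integration by parts gives (8).

**Choice of parameters.** Let $u(t)=(1-t^2)^{1/4}$, so that $\zeta''=u^{-2}-1$. The function $\gamma=-u'$ is increasing, and it gives $z=u+1/u$. The semicircle law $\mu$ satisfies $\int(z-x)^{-1}d\mu=u$. Hence, by (1),
$$\frac12\int_0^1\Big[z+\zeta''\int\frac{d\mu(x)}{z-x}\Big]dt=\int_0^1\frac{dt}u=e(1).$$

For small $\delta>0$, let $\bar x$ be $x$ clipped to $[-2+\delta,2-\delta]$. Obtain $\bar Q$ by clipping the eigenvalues of $Q$. Condition on $Q$ and use $A=\bar Q$ in (8). The right side, divided by $d$, converges to $e(1)-2\rho$, where pairing $x$ with $-x$ gives
$$2\rho=\int_0^1\zeta''(t)\int_{2-\delta}^2\frac{z\,(x^2-\bar x^2)}{(z^2-x^2)(z^2-\bar x^2)}\,d\mu(x)\,dt .$$

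The integrand is nonnegative. Restrict to $t\le\delta^{1/4}$ and $x\ge2-\delta/2$. There $z-2=(1-u)^2/u\le2\delta$, so the fraction is at least a constant times $1/\delta$. This range of $x$ has mass of order $\delta^{3/2}$, and $\int_0^{\delta^{1/4}}\zeta''\ge\delta^{3/4}/6$. Therefore $\rho\ge c_0\delta^{5/4}$ for an absolute $c_0>0$.

Put $P=\sqrt{d/2}\,(Q-\bar Q)$. Then $\|P\|_{\rm op}=O(\sqrt d)$ and
$$\|P\|^2/D\to\int(x-\bar x)^2d\mu=O(\delta^{7/2}).$$
For small $\delta$, this limit is below $\theta^2\rho^2$. Finally,
$$H_1(w)-\langle P,\varphi_w\rangle=\tfrac{\sqrt d}2\,w^\top\bar Qw+H_0(w).$$
Gaussian concentration and (8) bound the maximum of this field by $(e(1)-\rho)\sqrt d$ whp. Its law is symmetric under a change of sign, which bounds the minimum. ∎

### A.6 Proof of Theorem 2

Put $h=\hat f-g'$ and $\mathrm{Gain}=2s\langle h,W\rangle-\|h\|^2$. Since $\|W\|^2\to1/s$, Lemma 4(c) gives
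$$\mathrm{Loss}(\hat f)=(1+o(1))(1-\mathrm{Gain}).$$
We show that $\mathrm{Gain}<\eta s$ whp when $\kappa$ is large. Applying this with $\eta/2$ proves the theorem.

Take $\rho$ and $P$ from Lemma 9 with $\theta=\eta/100$. Take $\delta$ from Lemma 5 with $c=1$ and $\varepsilon=\rho/8$. These constants do not depend on $\kappa$. Assume $\kappa\ge\max(1,8/\rho)$. By Lemma 4(a) and $W=\tau\sqrt{1+1/\kappa}\,G$, whp every unit $w$ satisfies
$$|V(\varphi_w)-\tau H_1(w)|\le\rho\Lambda/8,\qquad|\langle W,\varphi_w\rangle|\le2\Lambda.\tag{9}$$

Work on the intersection of the high-probability events above, and suppose that $\mathrm{Gain}\ge\eta s$. Then
$$\|h\|\le2s\|W\|\le3\sqrt s,\qquad\langle h,W\rangle\ge\eta/2.$$
Consequently $\|\hat f\|\le T:=4+\sqrt\pi\sum_k|t_k|$. Also $\langle g',W\rangle=o(1)$, so (9) gives
$$\Lambda B(\hat f)\ge\eta/6.\tag{10}$$

**The network must be wide.** The quadratic component of $h$ has rank at most $m+K$, and $\|W\|_{\rm op}^2=(4+o(1))/(sd)$. Hence
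$$\mathrm{Gain}\le s^2(m+K)\|W\|_{\rm op}^2\le5s(m+K)/d.$$
So $m+K\ge\eta d/5$. This step holds for all masks, and settles the case of narrow pruned networks.

**The weight decay must be large.** Suppose that $\lambda\le(e(1)-\rho/2)\Lambda$. Put $\delta'=\min(\delta,\eta/6)$. Take the first $k=2\lfloor\delta'd/2\rfloor$ vectors of Lemma 5, and consider
$$f=g+a\sum_{i\le k}(-1)^i\varphi_{w_i},\qquad a=\rho\Lambda/12 .$$
This uses $K+k\le m$ neurons. By (2), the sum has squared norm $(\pi-1)k$. By (9), $(-1)^iV(\varphi_{w_i})-\lambda\ge\rho\Lambda/4$. Since $\Lambda^2d\ge\kappa$,
$$J(f)\le k\Big(\frac{3a^2}2-\frac{a\rho\Lambda}4\Big)+o(1)\le-\frac{\delta'\rho^2\kappa}{96}+o(1).$$
But (3) gives $J(\hat f)\ge-T^2/2-o(1)$. For large $\kappa$ this is a contradiction. Hence $\lambda>(e(1)-\rho/2)\Lambda$.

This is the only step that uses dense connections. If $m\ge2d\alpha^{-d}$, then whp at least $d$ masks are full, so the step applies to those pruned networks as well.

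**A large weight decay leaves too little gain.** By Lemma 9 and (9),
$$|V(\varphi_w)-\tau\langle P,\varphi_w\rangle|\le(e(1)-7\rho/8)\Lambda\quad\text{for all unit }w.$$
Sum this over the neurons of $\hat f$, and use (3) and (10):
$$\tau\langle P,\hat f\rangle\ge\frac{3\rho}8\Lambda B(\hat f)+\langle h,\hat f\rangle-o(1)\ge\frac{\rho\eta}{16}-3T\sqrt s-o(1).$$
On the other hand, the operator norm bound gives $\tau\langle P,g'\rangle=o(1)$, so
$$\tau\langle P,\hat f\rangle\le\tau\|P\|\|h\|+o(1)\le3\theta\rho\sqrt{\kappa s}+o(1)\le\frac{3\rho\eta}{100}+o(1).$$
These bounds are incompatible once $s=1/(1+\kappa)$ is small enough. ∎

### A.7 Proof of Proposition 3

Even given $g$, the posterior covariance of $\Theta$ is $\tau^2(\kappa+\Sigma)^{-1}$, where $\mathbb E\Sigma=I$. By Jensen's inequality, the expected squared error of any predictor on $\mathcal H_2$ is at least $D\tau^2/(1+\kappa)=\kappa/(1+\kappa)$.

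Let $\Pi$ project onto degrees above two. Put $\tilde g=\Pi g-\mathbb E\Pi g$ and $\Psi(x)=\mathbb E[f^*(x)\tilde g]\in L^2$. Condition on the inputs and the $\psi_i$. The mean squared error is at least the variance, so
$$\mathbb E\|\Pi f-\Pi g\|^2\ge\mathbb E\|\tilde g\|^2-2\sum_i\langle\Pi\psi_i,\Psi(x_i)\rangle+\sigma^2\sum_i\|\Pi\psi_i\|^2\ge\mathbb E\|\tilde g\|^2-\sum_i\frac{\|\Psi(x_i)\|^2}{\sigma^2}.$$

Let $q$ be the inner product of two independent uniform unit vectors. By (2),
$$\mathbb E\|\tilde g\|^2=\big(\zeta(1)-\mathbb E\zeta(q)\big)\sum_kt_k^2\to\frac{\pi-3}2\sum_kt_k^2,$$
$$\mathbb E\|\Psi(x)\|^2=\Big(\sum_kt_k^2\Big)^2\operatorname{Cov}\Big(\frac{q^2}2+\zeta(q),\,\zeta(q)\Big)=O(d^{-3}).$$
Since $n/\sigma^2=D/\kappa$, the subtracted sum has expectation $O(1/d)$. Adding the errors on $\mathcal H_2$ and on the range of $\Pi$ completes the proof. ∎
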